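# Low-Rank Polynomials can Hide Directions from Spectral Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to find the relevant directions of a target $f^\star(x)=g(U^\top x)$ with Gaussian inputs is to transform the labels and diagonalize $\mathbb E[T(y)(xx^\top-I)]$. Chen and Meka showed that for every nonconstant polynomial $g$ this reveals at least one relevant direction, and left open whether it reveals all of them. We show that it does not, even for a cubic in five variables and even if all transformations $T$ are used.

We then show that neither higher moments nor a bounded amount of adaptivity repairs the method. For every $k$, some polynomial hides a relevant direction from all label-transformed moments of order at most $k$. For every $L$, some polynomial hides a relevant direction from $L$ adaptive rounds of spectral estimation. For statistical query learners, tolerance $\tilde\Theta(d^{-1})$ suffices for every polynomial given enough rounds. In contrast, any fixed number of rounds can require tolerance $\tilde O(d^{-3/2})$, and one round can require an arbitrarily large power of $1/d$.

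## 1 Introduction

Many guarantees for representation learning have two stages. The first identifies the few directions on which the target depends, and the second solves a low-dimensional regression problem. Under Gaussian inputs, the first stage is usually driven by a matrix
$$M_T:=\mathbb E\big[T(y)(xx^\top-I)\big],$$
the average Hessian of the transformed target. It underlies principal Hessian directions [1], filtered PCA [2], and the early gradient dynamics of two-layer networks [3, 4]. These methods recover the representation in one stage only if the matrices $M_T$ span the relevant subspace.

For general link functions this can fail. Polynomials appear better behaved, because a large label forces a large input. Chen and Meka [2] used this to prove that thresholding the label always exposes one relevant direction. They left open whether the resulting matrix has full rank on the relevant subspace [2, Section 2.1], and instead found the directions one at a time. Recent near-optimal guarantees for neural networks on polynomial targets take full rank as an assumption [4, Assumption 5]. We study the following question:

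> *Does every low-rank polynomial reveal its whole representation at once? If not, how much adaptivity is needed?*

Our contributions are as follows.

1. **A Counterexample:** The polynomial $(z_1^2-z_2^2-z_3^2-z_4^2)^2$ has a relevant direction in the kernel of every $M_T$. There is also a cubic example, and degree three is minimal. See Theorem 1.
2. **Higher Moments:** For every $k$, there is a polynomial with a relevant direction that no label-transformed moment of order at most $k$ reveals. See Theorem 2.
3. **Unbounded Adaptivity:** For every $L$, there is a polynomial whose subspace is not found in $L$ spectral rounds, even when each filter may use all directions found earlier. See Theorem 3.
4. **Lower Bound:** These obstructions apply to all statistical query learners with few rounds. An upper bound in the same model shows that the difficulty comes from the limit on rounds. See Theorems 4 and 5.

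## 2 Setup

### 2.1 Input Distribution and Target Function

Let $x\sim N(0,I_d)$, let $U\in\mathbb R^{d\times r}$ have orthonormal columns, and put $z=U^\top x$. The label is $y=f^\star(x)=g(z)$ for a polynomial $g$ that does not depend on $d$. The *relevant subspace* $S^\star$ is the span of the gradients of $f^\star$, and its dimension is the *rank* of $g$. Our negative results hold without label noise.

**Definition 1.** Split $z$ into blocks $z^{(1)},\dots,z^{(L+1)}$. We call $g$ *$(L,k)$-layered* if it depends on $z^{(L+1)}$ and, for every $1\le i\le L$ and every polynomial $q(z)$ of degree at most $k$,
$$\mathbb E[q\mid z^{(\le i)}]=0\quad\Longrightarrow\quad \mathbb E[q\mid g(z),z^{(<i)}]=0 .$$

In words, given the label and the blocks before $i$, moments of order at most $k$ say nothing about the blocks after $i$.

### 2.2 Learners with Few Rounds

A statistical query (SQ) [5] is a function $\psi(x,y)\in[-1,1]$. The oracle returns $\mathbb E\psi$ up to an additive tolerance $\tau$. An *$L$-round learner* submits $L$ batches of queries, each of which may depend on earlier answers. For example, one gradient step with bounded per-sample gradients is one round, for any architecture and loss. The learner may know $g$ and use unlimited computation. The loss of a predictor $\hat f$ is $\mathbb E(\hat f-f^\star)^2$.

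### 2.3 Notation

We write $He_j(x)$ for the $j$th Hermite tensor and $\Pi_S$ for orthogonal projection onto $S$. Label transformations are square integrable. Constants may depend on $g$, $k$ and the target accuracy, but not on $d$. Tildes hide logarithmic factors in $d$ and the number of queries.

## 3 Main Results

We state our structural results for an idealized method with exact population moments. With $k=2$, each round contains everything available to one step of filtered PCA.

> **Algorithm 1: Iterated moment method of order $k$**
>
> Set $S_0=\{0\}$. For $i=1,\dots,L$, let $S_i$ be spanned by $S_{i-1}$ and all vectors
> $$\mathbb E\big[T(y,\Pi_{S_{i-1}}x)\,He_j(x)\big](v_1,\dots,v_{j-1},\cdot),$$
> over all $T$, all $1\le j\le k$ and all $v_1,\dots,v_{j-1}\in\mathbb R^d$. Return $S_L$.

**Theorem 1.** *Let $g(z)=(z_1^2-z_2^2-z_3^2-z_4^2)^2$ or $g(z)=z_5(z_1^2-z_2^2-z_3^2-z_4^2)$. The first column $u_1$ of $U$ lies in $S^\star$, but for every $T$,*
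$$M_Tu_1=0\qquad\text{and}\qquad \mathbb E[T(y)\,u_1\cdot x]=0 .$$
*In contrast, if $\deg g\le2$, then one round of Algorithm 1 with $k=2$ returns $S^\star$.*

This answers the question of Chen and Meka in the negative. It also gives polynomial targets for which no loss function satisfies the rank assumption of [4]. Our two main theorems show that the failure can be made arbitrarily severe.

**Theorem 2.** *For every $k$ there is a $(1,k)$-layered polynomial. For this target, one round of Algorithm 1 with order $k$ does not recover $S^\star$.*

**Theorem 3.** *For every $L$ there is an $(L,3)$-layered polynomial. For this target, $L$ rounds of Algorithm 1 with order at most $3$ do not recover $S^\star$.*

Layered polynomials are also hard for learners that do not use moments.

**Theorem 4.** *Let $k$ be odd, let $\epsilon>0$, and suppose that $L=1$ or $k=3$. There are an $(L,k)$-layered polynomial with mean $0$ and variance $1$, and a constant $C$, with the following property. Let $U$ be uniformly random, and consider any $L$-round learner making at most $Q$ queries of tolerance*
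$$\tau\ge C\,\frac{\log^{(k+2)/2}(Qd)}{d^{(k+3)/4}} .$$
*There is a valid oracle such that, with probability $1-o(1)$ as $d\to\infty$, the learner's predictor has loss at least $1-\epsilon$. If the learner outputs a unit vector instead, its projection onto the last block of $U$ is $o(1)$.*

**Theorem 5.** *Let $g$ be a polynomial of rank $r$, let $\epsilon>0$, and let $d$ be large. There is an $(r+1)$-round learner making $O(d)$ queries of tolerance $\Omega(1/(d\log d))$ that, for every $U$, has loss at most $\epsilon$ with probability $0.99$.*

Under the usual heuristic $n\approx\tau^{-2}$, enough rounds bring the SQ sample cost down to about $d^2$. A number of rounds fixed in advance costs about $d^3$ or more on some polynomial. For one round, no exponent works for all polynomials. The baseline is $d^2$, although filtered PCA needs only $O(d)$ samples, because the SQ model is known to lose a factor of $d$ in such estimation problems [6].

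## 4 Related work

In sufficient dimension reduction, a method that recovers the entire relevant subspace is called *exhaustive*. Second-moment methods such as sliced average variance estimation [7] and directional regression [8] are exhaustive under nondegeneracy conditions on the conditional moments of $x$ given $y$. Theorem 1 shows that polynomial links need not satisfy these conditions.

The closest work is that of Chen and Meka [2], who learn nondegenerate low-rank polynomials from $\tilde O(d)$ samples using $r$ rounds of filtered PCA. Damian, Lee and Bruna [9] characterize the complexity of general multi-index models through a flag of successively revealed subspaces, and show that polynomials need only moments of order two at each step. Theorem 3 shows that the number of steps is unbounded, even when each step pools all moments of order at most three.

For non-polynomial links, directions hidden from every label transformation are well known. Smooth single-index models can hide their direction to any order [10], and multi-step procedures can beat one-step procedures [9, 11]. Polynomial staircases [12] concern correlations with the untransformed label. We are not aware of an earlier polynomial that hides a direction from all transformed first and second moments.

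Theorem 5 combines the tail argument of [2] with a technique of Damian, Lee and Soltanolkotabi [3], who obtain relevant directions by applying the average Hessian to random vectors. The proof of Theorem 4 follows the Hermite analysis of Diakonikolas, Kane, Ren and Sun [13], and centers the leading terms to capture the effect found in [6].

## 5 Proof Sketches

### 5.1 Proof of Theorem 1

This proof is short enough to give in full. A real signed measure with a purely imaginary Fourier transform is odd. Hence, for real random variables $Y$ and integrable $q$,
$$\mathbb E[qe^{i\theta Y}]\in i\mathbb R\ \text{ for all }\theta\quad\Longrightarrow\quad \mathbb E[q\mid Y^2]=0. \tag{1}$$
For $Y=(z_1^2-z_2^2-z_3^2-z_4^2)/2$ we have
$$\mathbb E[(z_1^2-1)e^{i\theta Y}]=\big[(1-i\theta)^{-3/2}-(1-i\theta)^{-1/2}\big](1+i\theta)^{-3/2}=\frac{i\theta}{(1+\theta^2)^{3/2}} .$$
So $z_1^2-1$ is uncorrelated with every even function of $Y$. This covers both $T(4Y^2)$ and $\mathbb E_{z_5}T(2z_5Y)$. All other required moments are odd in $z_1$ and vanish by symmetry. The gradients of the two polynomials span $\mathbb R^4$ and $\mathbb R^5$, so $u_1\in S^\star$.

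Finally, if $f^\star=x^\top Ax+b\cdot x+c$ with $A$ symmetric, then $T(y)=y$ yields $b$ and $2A$, which span $S^\star$. ∎

### 5.2 Proof of Theorems 2 and 3

The identity above has a general explanation. Increasing the variance of $z_1$ rescales $X=z_1^2/2$. The resulting change in the law of $X$ is minus the derivative of its size-biased law, up to a constant. We subtracted a *partner* with exactly this size-biased law, so the change in the law of $Y$ is odd, and squaring erases it.

To repeat this step for a complicated polynomial, we need a partner with a prescribed law. There is no evident way to obtain such a law from a polynomial of Gaussians. Instead, we let auxiliary random variables control how strongly the hidden coordinates enter. This leaves the law of $Y$ unchanged, but reweights the partner in the perturbation of that law (Lemma 1).

These weights must be positive, and adding symmetric noise makes them so (Lemma 3). For Theorem 2 we prescribe one weight for each order. For Theorem 3 we prescribe one weight for each layer. A random rotation then reduces all low-degree statistics to changes of variance (Lemma 2).

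### 5.3 Proof of Theorems 4 and 5

For the lower bound, the oracle answers round $i$ using only the first $i$ blocks of $U$. The error is a Hermite series whose first $k$ terms vanish by Definition 1. For the upper bound, each round estimates a few products $M_Tw$ for a random vector $w$, and one of them supplies a new direction.

## 6 Discussion and Future Work

Every low-rank polynomial exposes some direction to a spectral method, but the remaining directions can be arbitrarily many rounds away. No bound on the number of rounds, or on the moment order used in one round, holds for all polynomials.

We have not optimized the degrees and ranks in Theorems 2 and 3, and we do not know whether $\Omega(r)$ rounds can be necessary. We also do not know whether $(L,k)$-layered polynomials exist when both $L$ and $k$ are large. If they do, the proof of Theorem 4 applies unchanged.

## References

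[1] K.-C. Li. On principal Hessian directions for data visualization and dimension reduction. *JASA*, 1992.

[2] S. Chen and R. Meka. Learning polynomials of few relevant dimensions. *COLT*, 2020. arXiv:2004.13748.

[3] A. Damian, J. D. Lee and M. Soltanolkotabi. Neural networks can learn representations with gradient descent. *COLT*, 2022.

[4] B. Zhang, Z. Wang, H. Fu and J. D. Lee. Neural networks learn generic multi-index models near information-theoretic limit. arXiv:2511.15120.

[5] M. Kearns. Efficient noise-tolerant learning from statistical queries. *JACM*, 1998.

[6] R. Dudeja and D. Hsu. Statistical query lower bounds for tensor PCA. *JMLR*, 2021.

[7] R. D. Cook and S. Weisberg. Comment on "Sliced inverse regression for dimension reduction". *JASA*, 1991.

[8] B. Li and S. Wang. On directional regression for dimension reduction. *JASA*, 2007.

[9] A. Damian, J. D. Lee and J. Bruna. The generative leap. arXiv:2506.05500.

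[10] A. Damian, L. Pillaud-Vivien, J. D. Lee and J. Bruna. Computational-statistical gaps in Gaussian single-index models. *COLT*, 2024.

[11] H. Latourelle-Vigeant and T. Misiakiewicz. Statistical-computational trade-offs in learning multi-index models via harmonic analysis. arXiv:2602.09959.

[12] E. Abbe, E. Boix-Adserà and T. Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. *COLT*, 2023.

[13] I. Diakonikolas, D. Kane, L. Ren and Y. Sun. SQ lower bounds for non-Gaussian component analysis with weaker assumptions. *NeurIPS*, 2023.

[14] K. Schmüdgen. The K-moment problem for compact semi-algebraic sets. *Math. Ann.*, 1991.

[15] E. Bannai, Y. Nakata, T. Okuda and D. Zhao. Explicit construction of exact unitary designs. *Adv. Math.*, 2022.

[16] P. Seymour and T. Zaslavsky. Averaging sets. *Adv. Math.*, 1984.

## A Proofs

We first show that an $(L,k)$-layered polynomial defeats Algorithm 1. Let $E_i$ be the span of the first $i$ blocks of columns of $U$, and suppose $S_{i-1}\subset E_{i-1}$. For $e\perp E_i$ and $j\le k$, put $q(x)=He_j(x)(v_1,\dots,v_{j-1},e)$. Then $\mathbb E[q\mid z^{(\le i)}]=0$. Definition 1, applied to $\mathbb E[q\mid z]$, gives $\mathbb E[Tq]=0$. Thus $S_i\subset E_i$, whereas $S^\star\not\subset E_L$.

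It remains to construct layered polynomials. Lemmas 6–9 are proved in Appendix D.

### A.1 Models

Let $\omega$ be uniform on a finite product $\Omega$ of spheres of positive dimension. A polynomial on $\Omega$ is *even* if negating any one factor leaves it unchanged. We realize standard random variables as follows, always using fresh coordinates.

- A $\mathrm{Beta}(\alpha,\beta)$ variable with integer parameters is the sum of the first $2\alpha$ squared coordinates on $S^{2\alpha+2\beta-1}$.
- A $\mathrm{Gamma}(a)$ variable is half the squared norm of a standard Gaussian vector in $\mathbb R^{2a}$.
- A uniform angle is twice the argument on $S^1$, so its trigonometric polynomials are even.

Schmüdgen's theorem [14] implies that a polynomial that is strictly positive on a compact real algebraic set agrees there with a sum of squares. Apply it to the set of tuples $(\omega_j\omega_j^\top)_j$. It follows that *a strictly positive even polynomial on $\Omega$ is a sum of squares of even polynomials.*

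A *model of degree $m\ge1$* is a polynomial $P(x,\omega)$ that is homogeneous of degree $2m$ in a standard Gaussian vector $x$ and even in $\omega$. Put $\omega_j=v_j/|v_j|$ for new Gaussian vectors $v_j$. For large $D$, the *lift* $P\cdot\prod_j|v_j|^{2D}$ is a homogeneous polynomial in $(x,v)$. The radii $|v_j|$ are independent of $(x,\omega)$, so an identity $\mathbb E[q(x)\mid P]=0$ passes to the lift.

For $h\in\mathbb R^n$, expand the likelihood ratio of $N(0,(1+\varepsilon)I)$ to $N(0,I)$ as
$$\sum_{l\ge0}\varepsilon^l\mathcal L_l(h).$$
This series converges in $L^2$ for $|\varepsilon|<1$. Each $\mathcal L_l$ has degree exactly $l$ in $|h|^2$ and has mean zero for $l\ge1$. In particular, $\mathcal L_1=(|h|^2-n)/2$.

**Lemma 1.** *Let $w=\sum_jc_j^2$ and $1-w=\sum_j(c_j')^2$ for even polynomials $c_j,c'_j$. For standard Gaussian vectors $t,t'$, define*
$$\xi=\sum_jc_j(\omega)t_j+\sum_jc_j'(\omega)t'_j .$$
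*Then $\xi\sim N(0,1)$ is independent of $\omega$, and $\mathbb E[\mathcal L_l(t)\mid\xi,\omega]=w^l\mathcal L_l(\xi)$.*

*Proof.* If $t\sim N(0,(1+\varepsilon)I)$, then given $\omega$ we have $\xi\sim N(0,1+\varepsilon w)$. The conditional expectation of the likelihood ratio of $t$ is the likelihood ratio of $\xi$. Compare coefficients of $\varepsilon^l$. ∎

### A.2 Reduction to Radial Statistics

**Lemma 2.** *Let $F(h,b,x)$ be a homogeneous polynomial of standard Gaussians, where $h$ and $b$ have dimensions that are powers of two and at least two. Suppose that*
$$\mathbb E[\mathcal L_l(h)\mathcal L_{l'}(b)\mid F]=0\qquad(l\ge1,\ l+l'\le J).$$
*Then there is a homogeneous polynomial*
$$g(h,b,x,v)=F\big(R(v)^\top h,\ R'(v)^\top b,\ x\big)\prod_j|v_j|^{2D},$$
*with $R,R'$ orthogonal, such that $\mathbb E[q\mid g]=0$ for every $q(h,b,v)$ of degree at most $2J+1$ with $\mathbb E[q\mid b,v]=0$.*

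*Proof.* Take independent $R,R'$ from Lemma 8 with $k=2J+1$. Realize their angles as $(2J+2)\arg v_j$ with $v_j\sim N(0,I_2)$. For large $D$, the function $g$ is a homogeneous polynomial. The vectors $\tilde h=R^\top h$, $\tilde b=R'^\top b$, $x$ and $v$ are independent standard Gaussians.

Condition on $\tilde h,\tilde b,x$ and the radii $|v_j|$, which together determine $g$. Rotating $v_j$ by $2\pi/(2J+2)$ does not change $R$ or $R'$. Averaging over these rotations removes every nonzero angular frequency of $q$ in $v_j$, since $\deg q\le2J+1$. Lemma 8 then averages $q$ over the spheres through $\tilde h$ and $\tilde b$.

The result has degree at most $J$ in $(|\tilde h|^2,|\tilde b|^2)$ and has mean zero over $\tilde h$. It is therefore a combination of the products in the hypothesis, with coefficients that depend only on the independent radii. ∎

The dimension condition can always be met by adding unused coordinates.

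### A.3 Reweighting the Partner

For $m\ge1$, let $Z_0\sim\mathrm{Gamma}(4m)$, $B_0\sim\mathrm{Beta}(3m,1)$ and $B_1\sim\mathrm{Beta}(1,1)$. Define
$$N=(Z_0B_0)^m(2B_1-1),\qquad \nu=(2B_1-1)(1-B_0)^{m-1}/m! .$$
Then $N$ is a model of degree $m$ with a symmetric law. For $\psi(a)=\operatorname{sign}(a)|a|^s$ with $s>1$, Beta and Gamma integrals give
$$\mathbb E[\nu\psi(N)]=\frac{3\,\Gamma(3m+ms)}{(s+2)\,\Gamma(4m)}=\mathbb E[\psi'(N)].$$
For $\psi(a)=|a|^s$, both sides vanish. Since $\mathbb E\nu=0$, Lemma 6 gives
$$\mathbb E[\nu e^{i\theta N}]=i\theta\,\mathbb E[e^{i\theta N}].\tag{2}$$

**Lemma 3.** *Let $X'=HB^e\varphi(u)$ have independent factors, where:*

- *$H$ is a product of positive integer powers of independent Gamma variables, with exponents summing to $m$;*
- *$B\sim\mathrm{Beta}(\alpha,\beta)$ and $e$ is a positive integer;*
- *$\varphi\ge0$ is a nonzero even polynomial of a uniform point $u$ on a product of spheres.*

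*Let $q,a$ be polynomials in $(B,u)$, even in $u$, such that $\mathbb Eq=\mathbb Ea$ and $(1-B)^m$ divides $q-a$. Then there is a polynomial $\kappa(B,u)$, even in $u$, such that for every $\lambda>0$,*
$$\mathbb E\big[(a+\kappa\nu/\lambda)\,e^{i\theta(X'+\lambda N)}\big]=\mathbb E[qe^{i\theta X'}]\ \mathbb E[e^{i\theta\lambda N}].$$

*Proof.* Write $q-a=p_0(B)+\sum_{j\ge1}p_j(B)\eta_j(u)$. Here $p_0$ and the even polynomials $\eta_j$ have mean zero, and $(1-B)^m$ divides every $p_j$. We have $\mathbb EH^s=\pi(s)\mathbb EH^{s-1}$ for a polynomial $\pi$ of degree $m$.

Put $\sigma=e(s-1)$. The rational function $\pi(s)\mathbb E[p_jB^{\sigma+e}]$ is $O(\sigma^{-\beta})$, and its poles are simple and lie at integers $\sigma\le-\alpha-e$. For $j=0$ it vanishes at $s=0$, so it keeps these properties after division by $s$. Lemma 7 gives polynomials $\kappa_j(B)$ with
$$\mathbb E[p_0(HB^e)^s]=s\,\mathbb E[\kappa_0(HB^e)^{s-1}],\qquad \mathbb E[p_j(HB^e)^s]=\mathbb E[\kappa_j(HB^e)^{s-1}]\quad(j\ge1).$$

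Expanding in spherical harmonics, write $\eta_j=-\Delta\zeta_j$ for an even polynomial $\zeta_j$. For $s>1$, integration by parts gives
$$\mathbb E[\eta_j\varphi^s]=s\,\mathbb E[\langle\nabla\zeta_j,\nabla\varphi\rangle\varphi^{s-1}].$$
Set $\kappa=\kappa_0\varphi+\sum_{j\ge1}\kappa_j\langle\nabla\zeta_j,\nabla\varphi\rangle$. Then $\mathbb E[(q-a)X'^s]=s\,\mathbb E[\kappa X'^{s-1}]$. By Lemma 6,
$$\mathbb E[(q-a)e^{i\theta X'}]=i\theta\,\mathbb E[\kappa e^{i\theta X'}].$$
Combining this with (2) proves the claim. ∎

### A.4 Proof of Theorem 2

Fix $m\ge1$ with $2m+1\ge k$. Let $\xi\sim N(0,1)$ and $G=\xi^2/2$. Let $B\sim\mathrm{Beta}(1,1)$, $B'\sim\mathrm{Beta}(m,2)$ and $Z\sim\mathrm{Gamma}(m+\frac12)$. For an integer $K\ge m$, define
$$X=(GB)^m,\qquad X'=(ZB')^m,\qquad w_0=\sum_{j=1}^K(1-B)^j=\frac{1-B}{B}\big(1-(1-B)^K\big).$$

**Step 1: the perturbation of each order.** For $1\le l\le m$, let
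$$\rho_l(s)=\frac1s\binom sl\,\mathbb E[w_0^lB^s].$$
This is a rational function whose poles are simple and lie at negative integers. For $s\ge l$,
$$\binom sl\int_0^1(1-a)^la^{s-l}\,da=\frac1{s+1}.$$
Since $0\le1-(1-(1-a)^K)^l\le l(1-a)^K$, it follows that
$$\rho_l(s)=\frac1{s(s+1)}+O(s^{-K-2})\quad(s\to\infty),\qquad \lim_{K\to\infty}\rho_l(m)=\frac1{m(m+1)} .$$

Lemma 7 gives a polynomial $q_l(B')$ with $\mathbb E[q_lB'^\sigma]=m(m+1)\rho_l(\sigma+m)$. Compare this with
$$\mathbb EB'^\sigma=\frac{m(m+1)}{(\sigma+m)(\sigma+m+1)}.$$
By Lemma 7 again, $(1-B')^K$ divides $q_l-1$. Moreover, $\mathbb Eq_l\to1$ as $K\to\infty$.

Rescaling $\xi$ shows that $\mathbb E[\mathcal L_l(\xi)G^s]=\binom sl\mathbb EG^s$. Also, $\mathbb EZ^\sigma=\mathbb EG^{\sigma+m}/\mathbb EG^m$. Therefore
$$\mathbb E[w_0^l\mathcal L_l(\xi)X^s]=ms\,\rho_l(ms)\,\mathbb EG^{ms}=(\mathbb EX)\,s\,\mathbb E[q_lX'^{s-1}].$$
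Lemma 6 now gives
$$\mathbb E[w_0^l\mathcal L_l(\xi)e^{i\theta X}]=i\theta\,(\mathbb EX)\,\mathbb E[q_le^{i\theta X'}].\tag{3}$$

**Step 2: the weights.** Apply Lemma 3 to $X'$, with $\varphi=1$, $q=q_l$ and
$$a_l=1+(\mathbb Eq_l-1)\frac{(1-B')^m}{\mathbb E(1-B')^m}.$$
Let $a_l^*=a_l+\kappa_l\nu/\lambda$. Taking first $K$ and then $\lambda$ large makes all $a_l^*$ uniformly as close to $1$ as we wish.

Let $\omega'$ collect the sphere variables of $X'$ and $N$. Lemma 9 gives an even polynomial $c$, in $\omega'$ and fresh angles, such that $\mathbb E[c^{2l}\mid\omega']=s_la_l^*$ for $1\le l\le m$. Put $w=\gamma w_0c^2$, with $\gamma>0$ small enough that $w<1$.

On the sphere, $1-B$ has the form $\sum_{j\in I}\sum_{j'}(\omega_j\omega_{j'})^2$. So both $w$ and $1-w$ are sums of squares of even polynomials. Realize $\xi$ as in Lemma 1, which preserves its law and its independence of all sphere variables.

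**Step 3: cancellation.** Let $Y=X-X'-\lambda N$. Lemma 1, identity (3) and Lemma 3 give
$$\begin{aligned}\mathbb E[\mathcal L_l(t)e^{i\theta Y}]&=\gamma^ls_l\ \mathbb E[w_0^l\mathcal L_l(\xi)e^{i\theta X}]\ \mathbb E[a_l^*e^{-i\theta(X'+\lambda N)}]\\&=i\theta\,\gamma^ls_l\,(\mathbb EX)\,\big|\mathbb E[q_le^{i\theta X'}]\big|^2\,\mathbb E[e^{i\theta\lambda N}].\end{aligned}$$
This is purely imaginary because $N$ is symmetric. Let $F$ be the lift of $Y^2$, put $h=t$, and let $b$ collect its other variables. By (1), $\mathbb E[\mathcal L_l(h)\mid F]=0$ for $1\le l\le m$.

Now give $h$ and $b$ variances $1+\varepsilon$ and $1+\delta$. By homogeneity, this amounts to giving $h$ variance $(1+\varepsilon)/(1+\delta)$ and rescaling $F$. Hence
$$\mathbb E_{\varepsilon,\delta}F^{i\theta}=(1+\delta)^{i\theta\deg F/2}\big(\mathbb EF^{i\theta}+O(|\varepsilon-\delta|^{m+1})\big).$$
The coefficient of $\varepsilon^l\delta^{l'}$ is $\mathbb E[\mathcal L_l(h)\mathcal L_{l'}(b)F^{i\theta}]$, and it vanishes when $l\ge1$ and $l+l'\le m$. Since $F>0$ almost surely, the hypothesis of Lemma 2 holds with $J=m$.

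The resulting polynomial depends on $h$ because $w\not\equiv0$. It is $(1,2m+1)$-layered, with first block $(b,v)$ and second block $h$. ∎

### A.5 Proof of Theorem 3

Size-biasing produces a weight that vanishes at the zeros of the polynomial. We make it positive using a property that is preserved by our construction. Below, vector fields are polynomial and tangent to $\Omega$, and $\mathcal E=x\cdot\nabla_x$.

**Definition 2.** A model $P$ is *tame* if, at each of its zeros with $x\ne0$, some vector field $V$ satisfies $VP\equiv0$ and has $V|x|^2\neq0$ at that point. An even polynomial $\varphi$ on $\Omega$ is *tame* if $\mathcal X\varphi=\mu\varphi$ for some vector field $\mathcal X$ and some polynomial $\mu\ge0$ that is positive at every zero of $\varphi$.

**Lemma 4.** *The following are tame:*

1. *the model $|x|^2$, and powers and nonzero multiples of anything tame;*
2. *products of tame models in disjoint variables, and their sums when the degrees agree;*
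3. *the product of a tame model and a tame polynomial in fresh sphere variables;*
4. *the restriction of a tame model to $\{|x|=1\}\times\Omega$;*
5. *the polynomials $B$ and $2B-1$, for a Beta variable $B$.*

*Proof.* Part 1 is immediate.

For part 2, consider a zero of $P_1P_2$, say with $P_1=0$. If $x_1\ne0$, use the field of $P_1$. Otherwise use $m_2\mathcal E_1-m_1\mathcal E_2$, where $m_1,m_2$ are the degrees. Next consider a zero of $P_1+P_2$. If both terms vanish, use the field of a term with $x_j\ne0$. Otherwise the terms have opposite signs. Then $V=P_2\mathcal E_1-P_1\mathcal E_2$ annihilates the sum, and $V|x|^2=2(P_2|x_1|^2-P_1|x_2|^2)\ne0$.

For part 3, use the field of $P$ where $P=0$. Where $\varphi=0$, use $2m\mathcal X-\mu\mathcal E$.

For part 4, compactness gives finitely many fields $V_j$ annihilating $P$ such that the functions $\beta_j=V_j|x|^2/2$ have no common zero on $\{P=0,|x|=1\}$. Each $V_j-\beta_j\mathcal E$ is tangent to the unit sphere. Take $\mathcal X=-\sum_j\beta_j(V_j-\beta_j\mathcal E)$ and $\mu=2m\sum_j\beta_j^2$.

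For part 5, use the fields $\nabla B$ and $(2B-1)\nabla B$, together with $|\nabla B|^2=4B(1-B)$. ∎

We prove the following statement by induction on $L\ge0$:

*There is a nonnegative homogeneous $(L,3)$-layered polynomial $W$, of some degree $2m_0$, that has the law of a nonnegative tame model of degree $m_0$.*

For $L=0$, take $W=|x|^2$ on $\mathbb R^2$. Now suppose that $W(x)$ is given, with blocks $x^{(1)},\dots,x^{(L+1)}$. By polar coordinates and Lemma 4, it has the law of $Z^{m_0}\varphi(u)$, where $Z\sim\mathrm{Gamma}(a_0)$ and $\varphi\ge0$ is tame. Fix $\mathcal X$ and $\mu$ as in Definition 2.

**Step 1: the partner.** For an integer $M$ to be chosen, let $m=m_0+M$ and
$$X=W(x)\,(\xi^2/2)^MB,\qquad X'=Z_1^{m_0}Z_2^M\,B'\varphi(u).$$
Here $\xi\sim N(0,1)$, $B\sim\mathrm{Beta}(1,1)$, $B'\sim\mathrm{Beta}(2,1)$, $Z_1\sim\mathrm{Gamma}(a_0+m_0)$ and $Z_2\sim\mathrm{Gamma}(\frac12+M)$. Size-biasing each independent factor gives
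$$\mathbb E[Xe^{i\theta X}]=C_0\,\mathbb E[\varphi(u)e^{i\theta X'}]\qquad\text{for some }C_0>0 .$$

For $s>1$, the divergence theorem gives $\mathbb E[(s\mu+\operatorname{div}\mathcal X)\varphi^s]=0$. We also have
$$\mathbb E[(3B'-2)B'^s]=\frac{2s}{(s+2)(s+3)},\qquad \mathbb E[(1-B')B'^s]=\frac{2}{(s+2)(s+3)} .$$
By Lemma 6, the polynomial $(3B'-2)\mu+(1-B')\operatorname{div}\mathcal X$ therefore has mean zero given $X'$. Add it to $\varphi$ and average over sign changes of the sphere factors. This yields an even polynomial $q(B',u)$, which does not depend on $M$, such that
$$\mathbb E[Xe^{i\theta X}]=C_0\,\mathbb E[qe^{i\theta X'}],\qquad \mathbb Eq>0,\qquad q(1,u)>0\ \text{ for all }u.\tag{4}$$
The last inequality holds because $\varphi+\mu>0$.

**Step 2: a positive weight.** Choose $0<b_-<b_+$ so that $(b_-,b_+)$ contains $\mathbb Eq$ and the range of $q(1,\cdot)$. Then fix $M\ge m_0b_+/b_-$. For an integer $K$, set
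$$\chi=1-(1-B'^K)^m,\qquad a=\chi q+(1-\chi)\frac{\mathbb E[(1-\chi)q]}{\mathbb E[1-\chi]} .$$
Then $\mathbb Ea=\mathbb Eq$, and $(1-B')^m$ divides $q-a$.

Since $0\le\chi\le\min(1,mB'^K)$, the difference between $a$ and $\chi\,q(1,u)+(1-\chi)\mathbb Eq$ tends uniformly to zero as $K\to\infty$. Take first $K$ and then $\lambda$ large. The weight $a^*=a+\kappa\nu/\lambda$ from Lemma 3 then takes values in $(b_-,b_+)$. Consequently
$$w=\frac{m_0}{M}\Big(\frac{a^*}{b_-}-1\Big)$$
takes values in $(0,1)$. Realize $\xi$ as in Lemma 1 with this weight.

**Step 3: cancellation.** Let $Y=X-X'-\lambda N$ and $h=(x^{(1)},t)$. The polynomial $\mathcal L_1$ is additive over blocks, and $\mathbb E[\mathcal L_1(x^{(j)})\mid W]=0$ for $j\ge2$ by induction. So when computing correlations with functions of $Y$, we may replace $\mathcal L_1(h)$ by $\mathcal L_1(x)+\mathcal L_1(t)$. Homogeneity, Lemma 1, Lemma 3 and (4) give
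$$\begin{aligned}\mathbb E[\mathcal L_1(h)e^{i\theta Y}]&=i\theta\,\mathbb E[(m_0+Mw)Xe^{i\theta Y}]\\&=i\theta\,\frac{m_0}{b_-}\,\mathbb E[Xe^{i\theta X}]\ \mathbb E[a^*e^{-i\theta(X'+\lambda N)}]\\&=i\theta\,\frac{m_0C_0}{b_-}\,\big|\mathbb E[qe^{i\theta X'}]\big|^2\,\mathbb E[e^{i\theta\lambda N}].\end{aligned}$$
Let $F(h,b,x^{(\ge2)})$ be the lift of $Y^2$, where $b$ collects the remaining variables. By (1), Lemma 2 applies with $J=1$. Let $g$ be the resulting polynomial, with ordered blocks
$$(b,v),\quad h,\quad x^{(2)},\quad\dots,\quad x^{(L+1)} .$$

**Step 4: closing the induction.** The polynomial $g$ depends on its last block, because $Y$ is a nonconstant function of $W$.

Consider Definition 1 with $i\ge2$. Condition on $(b,v)$, change variables to $(x^{(1)},t)=R(v)^\top h$, and condition on $t$. Now $g$ is a function of $W(x)$, and the test polynomial still has degree at most three. The required implication follows from Definition 1 for $W$ with index $i-1$.

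For $i=1$, let $p$ be a test polynomial and put $p_1=\mathbb E[p\mid b,v,h]$. Lemma 2 gives $\mathbb E[p_1\mid g]=0$. The remainder $p-p_1$ is zero if $L=0$, and is covered by the case $i=2$ otherwise. Thus $g$ is $(L+1,3)$-layered.

Finally, replacing $W$ by its tame model and $\xi$ by a fresh Gaussian coordinate preserves the law of $Y$. By Lemma 4, this makes $Y$ a tame model. The law of $g$ is that of $Y^2$ times powers of independent squared Gaussian norms, which is again a tame model. ∎

## B SQ Lower Bound

**Lemma 5.** *Let $k$ be odd. Let $\zeta=(\zeta_1,\zeta_2)\sim N(0,I_r)$ be jointly distributed with a label $\bar y$. Suppose that $\mathbb E[q\mid\bar y]=0$ whenever $\deg q\le k$ and $\mathbb E[q(\zeta)\mid\zeta_1]=0$. For a frame $U=(U_1,U_2)$ and a query $\psi$, let*
$$\Psi(U)=\mathbb E\,\psi\big(U\zeta+(I-UU^\top)x',\ \bar y\big),$$
*where $x'$ is an independent standard Gaussian. There is a function $\Psi_0(U_1)$ such that, for uniformly random $U$ and every even $a\ge2$,*
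$$\|\Psi(U)-\Psi_0(U_1)\|_{L^a}\le Ca^{(k+2)/2}d^{-(k+3)/4}.$$

*Proof.* We may assume that $a\le cd$ for a small constant $c$, since otherwise the bound is trivial. Let $h_j=He_j/\sqrt{j!}$ and expand
$$\psi=\sum_j\langle T_j(\bar y),h_j(x)\rangle,\qquad \sum_j\mathbb E\|T_j\|^2\le1 .$$
Write $T^U=(U^\top)^{\otimes j}T$ and $D_j=\dim\operatorname{Sym}^j(\mathbb R^r)\le(j+1)^r$.

Let $\Lambda_j$ be $\mathbb E[h_j(\zeta)\mid\bar y]$ with the entries that involve only $\zeta_1$ set to zero. Then $\mathbb E\|\Lambda_j\|^2\le D_j$, and $\Lambda_j=0$ for $j\le k$. Let $\Psi_1(U_1)$ be the value of $\Psi$ when $\zeta_2$ is resampled independently. We will show that, for almost every $U$,
$$\Psi(U)-\Psi_1(U_1)=\sum_{j>k}\Delta_j(U),\qquad \Delta_j(U)=\mathbb E_{\bar y}\langle T_j^U,\Lambda_j\rangle.\tag{5}$$

*High orders.* Let $v$ be uniform on the unit sphere of $\mathbb C^r$, and put $e=Uv$. For a symmetric tensor $T$ of order $j$ and norm one,
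$$\|T^U\|^2=D_j\,\mathbb E_v|\langle T,e^{\otimes j}\rangle|^2 .$$
Let $n=ja/2$ and let $e'$ be an independent copy of $e$. Jensen's inequality and Cauchy–Schwarz give
$$\mathbb E\|T^U\|^a\le D_j^{a/2}\big\|\mathbb E[e^{\otimes n}\otimes\bar e^{\otimes n}]\big\|=D_j^{a/2}\big(\mathbb E|e^*e'|^{2n}\big)^{1/2}.$$
We have $|e^*e'|^2\le|U^\top e'|^2$. Given $e'$, the right side is a convex combination of two $\mathrm{Beta}(\frac r2,\frac{d-r}2)$ variables. Hence
$$\|\Delta_j\|_{L^a}\le D_j\Big(\prod_{l<ja/2}\frac{r+2l}{d+2l}\Big)^{1/(2a)}.$$

For $j\ge k+3$, bound each of the first $(k+3)a/2$ factors by $Ca/d$. In the remaining factors, replace $d$ by the smaller number $r+2b$, where $b=2a(r+2)$. Their product then telescopes and is at most $(C/j)^b$. It follows that
$$\sum_{j\ge k+3}\|\Delta_j\|_{L^a}\le C(a/d)^{(k+3)/4}.$$

*Proof of (5).* Ornstein–Uhlenbeck smoothing of $\psi$ multiplies $T_j$ by $\rho^j$. For $\rho<1$, the smoothed identity holds by absolute convergence.

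Averaged over $U$, the law of $(x,\bar y)$ is absolutely continuous with respect to $N(0,I_d)\otimes\operatorname{law}(\bar y)$. Indeed, given $(\zeta,\bar y)$, the vector $x$ is rotation invariant and $|x|^2-|\zeta|^2\sim\chi^2_{d-r}$. The same holds after resampling $\zeta_2$. As $\rho\to1$, bounded convergence therefore gives convergence of the left side in $L^1(U)$. The bound above gives convergence of the right side.

*The two leading orders.* Let $G$ be a $d\times r$ matrix of independent $N(0,1/d)$ entries, with polar decomposition $G=UR$. Then $U$ and $R$ are independent, and
$$\mathbb E[T^G\mid U]=(\mathbb ER^{\otimes j})\,T^U .$$
For fixed $j$, we have $\mathbb ER^{\otimes j}\to I$ as $d\to\infty$. Jensen's inequality gives $\|T^U-\mathbb ET^U\|_{L^a}\le2\|T^G-\mathbb ET^G\|_{L^a}$.

In the Wick expansion of an entry of $T^G$, each nonconstant term contracts at most $\lfloor(j-1)/2\rfloor$ pairs of indices of $T$. Each contraction increases the norm by at most $\sqrt d$. Gaussian hypercontractivity now gives
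$$\|\Delta_j-\mathbb E\Delta_j\|_{L^a}\le Ca^{j/2}d^{-j/2+\lfloor(j-1)/2\rfloor/2}.$$
For both $j=k+1$ and $j=k+2$, the exponent of $d$ is $-(k+3)/4$. Take $\Psi_0=\Psi_1+\mathbb E\Delta_{k+1}+\mathbb E\Delta_{k+2}$. ∎

**Proof of Theorem 4.** Take a layered polynomial from Theorem 2 or 3, and normalize it to have mean zero and variance one. Let $g$ be a product of $n$ copies in disjoint variables, with corresponding blocks merged.

The polynomial $g$ is still layered. Indeed, it suffices to check Definition 1 on Hermite monomials, for which the conditional expectation factors over the copies. Each copy depends on its last block, so $\|\mathbb E[g\mid z^{(\le L)}]\|_2^2$ decays geometrically in $n$. Choose $n$ to make it at most $\epsilon/2$.

We construct the oracle so that its answers in round $i$ depend only on $U^{(\le i)}$ and the learner's randomness. The queries in round $i$ are then fixed once we condition on this randomness and on $U^{(<i)}$. Apply Lemma 5 in the orthogonal complement of $U^{(<i)}$, with
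$$\bar y=(y,z^{(<i)}),\qquad \zeta_1=z^{(i)},\qquad\zeta_2=z^{(>i)},$$
and answer $\Psi_0(U^{(i)})$.

Markov's inequality with $a\approx\log(Qd)$ shows that all these answers are valid with probability at least $1-1/d$. If one is invalid, let the oracle switch to exact answers. Outside this event, the learner's output agrees with a function of $U^{(\le L)}$ and its randomness.

Given $U^{(\le L)}$, the last block is uniform in their orthogonal complement. This proves the claim about unit vectors.

For the loss, let $f_U^\perp=f^\star-\mathbb E[f^\star\mid z^{(\le L)}]$, and obtain $U'$ by resampling the last block. Every Hermite term of $f_U^\perp$ involves that block. Hence
$$|\langle f_U^\perp,f_{U'}^\perp\rangle|\le C\,\big\|U^{(L+1)\top}U'^{(L+1)}\big\|.$$
For any fixed unit vector $e\in L^2$, Cauchy–Schwarz gives
$$\mathbb E\langle e,f_U^\perp\rangle^2\le\big(\mathbb E\langle f_U^\perp,f_{U'}^\perp\rangle^2\big)^{1/2}=O(d^{-1/2}).$$
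Take $e$ parallel to $\hat f$. The loss is at least $1-\langle e,f^\star\rangle^2$, which is at least $1-\epsilon$ with probability $1-o(1)$. ∎

## C SQ Upper Bound

**Proof of Theorem 5.** We first recall the tail argument of [2]. Let $A$ be an $r\times\ell$ frame with $\ell<r$, and put $z_\perp=z-AA^\top z$. Since $g$ has rank $r$, it is unbounded on some fiber $A^\top z=a_0$. It is bounded on the set $\{|A^\top z-a_0|\le1,\ |z_\perp|^2\le r\}$. So some smooth bump function $T\in[0,1]$, supported on large labels and near $a_0$, satisfies
$$\mathbb E\big[T(g(z),A^\top z)\,(|z_\perp|^2-(r-\ell))\big]>0 .$$
By compactness, finitely many such functions give a lower bound that is uniform in $A$.

Suppose we have a $d\times\ell$ frame $V$ with $\|(I-UU^\top)V\|\le\delta$. Put $\Pi=I-VV^\top$ and
$$M=\mathbb E\big[T(y,V^\top x)(\Pi xx^\top\Pi-\Pi)\big].$$
Stein's lemma gives $M=\Pi UKU^\top\Pi$ with $\|K\|\le C$. The frame $V$ is within $O(\delta)$ of some $UA$, and $M$ is Lipschitz in $V$ uniformly in $d$. So for small $\delta$, one of our functions $T$ has $\|M\|\ge c$.

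Draw $w\sim N(0,I_d/d)$. After adjusting constants, with probability at least $1-0.01/r$ we have
$$|w|\le2,\qquad |U^\top\Pi w|\le C/\sqrt d,\qquad \max_T|Mw|\ge c/\sqrt d .$$
Each coordinate of $Mw$ is the mean of a known function with bounded subexponential norm. Clip this function at $C\log d$ and rescale it to obtain a query. For any small constant $\eta$, tolerance $c\eta/(d\log d)$ then estimates every $Mw$ to accuracy $\eta/\sqrt d$ in one round.

Each $Mw$ has the form $\Pi Ub$ with $|b|\le C/\sqrt d$, so it lies within $C\delta/\sqrt d$ of $S^\star$. Take the longest estimate, apply $\Pi$ and normalize. The result is orthogonal to $V$ and lies within $C(\delta+\eta)$ of $S^\star$. Append it to $V$.

After $r$ rounds we have $\delta=O(\eta)$. Then $\mathbb E[y\mid V^\top x]$ is a polynomial of degree at most $\deg g$ that is within $O(\eta)$ of $f^\star$ in $L^2$. One final round of clipped queries estimates its finitely many Hermite coefficients. Taking $\eta$ small completes the proof. ∎

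## D Additional Technical Lemmas

### D.1 Mellin Lemmas

**Lemma 6.** *Let $\delta,\delta'$ be finite signed measures on $\mathbb R\setminus\{0\}$ with all moments finite. Consider the test functions $\psi(a)=|a|^s$ and $\psi(a)=\operatorname{sign}(a)|a|^s$ for all large real $s$.*

1. *If $\int\psi\,d\delta=0$ for all of them, then $\delta=0$.*
2. *If $\delta$ has total mass zero and $\int\psi\,d\delta=\int\psi'\,d\delta'$ for all of them, then this identity also holds for $\psi(a)=e^{i\theta a}$.*

*Proof.* For part 1, the Mellin transform on each half-line is analytic for $\operatorname{Re}s>0$, so it vanishes there. Apply Fourier uniqueness in the variable $\log|a|$.

For part 2, Fubini's theorem gives $\int\psi\,d\delta=\int\psi'(a)\,\delta((a,\infty))\,da$. Part 1 identifies $\delta'$ with $\delta((a,\infty))\,da$. ∎

**Lemma 7.** *Let $B\sim\mathrm{Beta}(\alpha,\beta)$. Let $R(\sigma)=O(\sigma^{-\beta-j})$, with $j\ge0$, be a real rational function whose poles are simple and lie at integers $\sigma\le-\alpha$. Then $R(\sigma)=\mathbb E[\kappa(B)B^\sigma]$ for a unique polynomial $\kappa$, and $(1-B)^j$ divides $\kappa$.*

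*Proof.* Partial fractions give $R(\sigma)=\int_0^1p(a)a^{\alpha-1+\sigma}da$ for a unique polynomial $p$. If $p$ vanishes to order exactly $n$ at $1$, this integral has order exactly $\sigma^{-n-1}$. So $n\ge\beta+j-1$, and we may divide $p$ by $(1-a)^{\beta-1}$. ∎

### D.2 Moment Lemmas

The next proof uses zeros of zonal functions, as in the construction of exact unitary designs in [15].

**Lemma 8.** *Let $n\ge2$ be a power of two and let $k\ge1$. There is a random orthogonal $n\times n$ matrix $R$, whose entries are trigonometric polynomials of independent uniform angles, with the following property. For every $z$ and every polynomial $q$ of degree at most $k$, the expectation $\mathbb Eq(Rz)$ is the average of $q$ over the sphere of radius $|z|$.*

*Proof.* For $n=2$, use a uniform rotation. To pass from $n$ to $2n$, write $z=(a,b)$. Let $\mathcal P$ be the averaging operator given by independent copies of $R$ acting on $a$ and $b$. It preserves the space of harmonic polynomials of each degree $j\le k$, and maps it to polynomials in $(|a|^2,|b|^2)$. Its range is zero for odd $j$. For even $j$, a dimension count shows that the range is spanned by one polynomial $Y_j$.

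Let $Q_\alpha(a,b)=(a\cos\alpha-b\sin\alpha,\ a\sin\alpha+b\cos\alpha)$. Then $\mathcal P(Y_j\circ Q_\alpha)=\lambda_j(\alpha)Y_j$ for a scalar $\lambda_j(\alpha)$. Evaluating at $(a,0)$ with $|a|=1$ gives
$$\lambda_j(\alpha)Y_j(a,0)=Y_j(a\cos\alpha,a\sin\alpha).$$
As $\alpha$ varies, the right side takes every value of $Y_j$ on the unit sphere. In particular, $Y_j(a,0)\ne0$. For $j>0$, the polynomial $Y_j$ has mean zero, so $\lambda_j(\alpha_j)=0$ for some $\alpha_j$.

Multiply the matrices $Q_{\alpha_j}$, placing independent block rotations between them and at both ends. The resulting average annihilates all harmonics of degrees $1,\dots,k$. ∎

**Lemma 9.** *For every $m$ there are $\delta>0$ and $s_1,\dots,s_m>0$ with the following property. If even polynomials $a_1,\dots,a_m$ on $\Omega$ are uniformly within $\delta$ of $1$, then some even polynomial $c$, in $\omega$ and fresh uniform angles, satisfies $\mathbb E[c^{2l}\mid\omega]=s_la_l(\omega)$ for $1\le l\le m$.*

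*Proof.* We first use a fixed point argument in the manner of [16]. We claim that every vector of joint moments of degrees $1,\dots,2m$ sufficiently close to that of $N(0,I_n)$ is attained by a trigonometric polynomial $S^1\to\mathbb R^n$.

The Gaussian moment vector is interior to the convex hull of the moment vectors of point masses. Otherwise, some nonzero nonnegative polynomial would have Gaussian mean zero. So each moment vector $\mu$ in a small closed ball around it is attained on a fixed finite support, with probabilities that are affine in $\mu$.

Realize these laws by step functions on the circle, and take Fejér means. Their moments are continuous in $\mu$ and converge to $\mu$ uniformly. By Brouwer's theorem, for a large enough order they cover the ball of half the radius. This proves the claim.

For small $\delta_0>0$, we can therefore choose a trigonometric random vector $(\eta_0,\eta_3,\dots,\eta_{2m})$ whose joint cumulants up to order $2m$ are standard Gaussian, with one exception for each $j\ge3$: the joint cumulant of $\eta_j$ and $j-1$ copies of $\eta_0$ equals $\delta_0$. We can also choose independent trigonometric variables $\zeta_1,\zeta_2,\dots$ that match $N(0,1)$ up to order $2m$.

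Let $s_l$ be the $2l$th moment of $N(0,2)$. Let $\kappa_j(\omega)$ be the formal cumulants of the sequence with odd moments zero and even moments $s_la_l(\omega)$. These are even polynomials, and $\kappa_1=0$. For small $\delta$, the cumulant $\kappa_2$ is close to $2$ and the higher ones are close to $0$.

Put $\alpha_j=\kappa_j/(j\delta_0)$ for $j\ge3$. Then $\kappa_2-1-\sum_j\alpha_j^2$ is strictly positive, so it equals $\sum_jb_j^2$ for some even polynomials $b_j$. By multilinearity of cumulants,
$$c=\eta_0+\sum_{j=3}^{2m}\alpha_j\eta_j+\sum_jb_j\zeta_j$$
has conditional cumulants $\kappa_1,\dots,\kappa_{2m}$ given $\omega$. It therefore has the required moments. ∎
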